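\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sP}{\mathsf{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Rate--Distortion Limits of Predictive Coding\\ for Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a predictive codec, a worker describes its current update with the help of what has already been transmitted, and remembers nothing else. The best possible performance of this architecture is known for Markov sources, but noisy training updates are not Markov. In this paper, we determine it for Gaussian updates with arbitrary temporal correlation, optimizing over all predictors, quantizers, and entropy coders. When workers with unequal noise levels learn a common stationary signal, we find the entire rate region for every accuracy at least as good as the best worker attains alone. When the server must reconstruct the updates, we find the exact total rate for every covariance that dominates four times the distortion. For one stationary source, our formula holds up to the minimum of the spectrum. In each case a single linear predictor is optimal. We also show that private encoder memory can lower the rate by an unbounded factor, and that nonlinear prediction can do so at large distortion.
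\end{abstract}

\section{Introduction}
Federated learning trains a model from data that stay on the workers \cite{mcmahan}, and the uplink is often its bottleneck. Successive updates of a worker are correlated, much like the frames of a video. Yue, Jin, Wong, and Dai \cite{yue} accordingly brought the architecture of a video codec to this setting. A worker predicts its new model from a buffer that the server can reproduce, picks the best of several prediction modes, and quantizes and entropy codes the residue.

Their experiments show large savings that grow as modes are added. Their analysis takes the quality of the predictor as an assumption. This leaves open how far the approach can go. Could more modes, a nonlinear predictor, or a quantizer designed to help later predictions save much more?

The question is a basic one in source coding. Yang, Zheng, and He \cite{yang14} studied the rate--distortion function of this architecture. For Markov sources it equals that of an encoder that remembers all its inputs. For other sources they gave a multi-letter expression and showed that it can be strictly larger, but no computable characterization was found. The non-Markov case is the relevant one for training, since even a Markov signal loses the Markov property when minibatch noise is added.

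We solve the problem for Gaussian updates over explicit ranges of distortion. Our contributions are the following.
\begin{enumerate}
\item For learning a stationary signal with an arbitrary spectrum, we determine the whole region of achievable per-worker rates (Theorem~\ref{th:region}). The noise levels may differ and the downlink is free. The only restriction is that the target be at least as accurate as training on the best worker alone.
\item For reconstructing the local updates, we determine the minimum total rate under an arbitrary covariance across workers and rounds (Theorem~\ref{th:general}). For one stationary source we obtain a closed form on the whole range where the classical Shannon lower bound is tight (Theorem~\ref{th:stationary}). To our knowledge, these are the first exact rate--distortion functions of predictive coding for general non-Markov Gaussian sources.
\item We show that the limits belong to the architecture, since a private buffer can beat them by an unbounded factor. We also show that linear prediction can be far from optimal at large distortion, even for Gaussian sources.
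\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model}--\ref{sec:analysis} give the model, the coding scheme, and the theorems. Section~\ref{sec:examples} contains the two separations, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}
\subsection{Predictive and Causal Source Coding}
Sequential coding of correlated frames was formulated in \cite{vb} and developed in \cite{ma,yang11}. If the encoder keeps all past source frames, which is called causal coding, the optimal rates have a single-letter description. For Gauss--Markov frames, idealized differential pulse code modulation (DPCM) attains them. Other stationary Gaussian sources are treated in \cite{zke,derpich} by placing a filter in front of the DPCM loop. Such a filter stores unquantized inputs, so those schemes lie outside the class studied in \cite{yang14} and here.

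\subsection{Distributed Source Coding}
Estimating a memoryless Gaussian source from separately encoded noisy copies is the quadratic Gaussian CEO problem, whose rate region was found in \cite{oohama,ptr}. Theorem~\ref{th:region} gives that region when the spectrum is flat. Kostina and Hassibi \cite{kh} study a Gauss--Markov source with encoders that remember their observations. Saxena and Rose \cite{saxena} design distributed predictive quantizers.

Our converses build on several known ideas. Bounding a posterior entropy through Fisher information goes back to Efroimovich \cite{efro}, and Fisher information was used for the vector CEO problem in \cite{ekrem}. An auxiliary observation that makes the sources conditionally independent is central to \cite{wtv}. Wang, Chen, and Wu \cite{wcw} combined it with a comparison against a linear estimator, and the one-round case of Theorem~\ref{th:general} is a tightness result of their type. What is new here is the treatment of time. Each estimate has a deadline, and each message affects all later predictions.

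\subsection{Temporal Correlation in Federated Learning}
Predictive compression of updates is proposed in \cite{yue,adikari,edin}. Zhang, Tao, and Wang \cite{zhang} derive a rate region for aggregation when the gradients are independent across rounds. Fatkhullin, Tyurin, and Richt\'arik \cite{fatkhullin} show that a DPCM-type method suffers from minibatch noise and that local momentum repairs it. Proposition~\ref{pr:memory} is a counterpart that applies to every predictive code.

\section{System Model}\label{sec:model}
Logarithms are natural, and lengths are measured in nats unless bits are stated. For a vector $x$ and an index set $A$, we write $x_A=\sum_{m\in A}x_m$.

\subsection{Federated Learning Model}
There are $M$ workers and $K$ rounds. In round $k$, worker $m$ obtains a vector $Y_{m,k}\in\mathbb{R}^d$. The $d$ coordinates are independent copies of one zero-mean array, and covariances always refer to one coordinate.

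This description is exact for the sample loss $\frac12\|w-z\|^2$. Starting from the broadcast model $w^{(k)}$, a worker that takes $\tau$ stochastic gradient steps of size $\gamma\in(0,1)$ reaches
\begin{equation}
(1-\gamma)^\tau w^{(k)}+\bigl(1-(1-\gamma)^\tau\bigr)Y_{m,k},
\end{equation}
where $Y_{m,k}$ is a weighted mean of its samples. The server knows the first term, and $Y_{m,k}$ does not depend on the codec. Coding the local model in closed loop is therefore the same as coding $Y_{m,k}$.

We consider two tasks. In \emph{learning}, the samples of round $k$ are centered at a signal $X_k$, and the server must estimate $X_k$. Its squared error is twice the excess loss of the new global model. In \emph{reconstruction}, the server must estimate every $Y_{m,k}$, as the decoder of \cite{yue} does. Each estimate is due at the end of round $k$. Distortion means mean squared error divided by $d$.

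\subsection{Compression Model}
Let $\Pi_0$ be public randomness, independent of the data. Let $\Pi_k$ consist of $\Pi_0$ and all uploads of rounds $1,\dots,k$. In a \emph{predictive code}, the workers simultaneously upload
\begin{equation}\label{eq:enc}
U_{m,k}=\operatorname{Enc}_{m,k}(Y_{m,k},\Pi_{k-1}).
\end{equation}
The encoders are arbitrary and may use fresh private randomness. Given $\Pi_{k-1}$, each upload belongs to a prefix-free set of binary strings. The estimates of round $k$ are arbitrary functions of $\Pi_k$.

The only restriction in \eqref{eq:enc} is that a worker carries no private state between rounds. The class contains Algorithm~1 of \cite{yue} with any number of modes, any selection rule, and any scalar or vector quantizer.

Rate means expected length divided by $d$. Given rates and distortions are \emph{achievable} if, for every $\epsilon>0$, some code with some $d$ meets them within $\epsilon$. In stationary problems, both are averaged over the rounds, and such a code must exist for all large $K$.

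\subsection{Transmission Model}
The downlink is free, which is why all of $\Pi_{k-1}$ appears in \eqref{eq:enc}. Worker $m$ has its own uplink of capacity $c_m$. Rates $(R_1,\dots,R_M)$ correspond to an uplink time of $\max_m dR_m/c_m$ per round. With unequal links, we thus need the whole rate region and not only the minimum sum.

\section{A Linear Predictive Coding Scheme}\label{sec:scheme}
Number the pairs $(m,k)$ as $i=1,\dots,MK$, round by round, in any order within a round. The scheme has one parameter $b_i\geq0$ for each pair, and it delivers a description $V_i$ of $Y_i$ to the server. Nothing is sent if $b_i=0$.

\subsection{Design of Predictor}
There is one prediction mode. The prediction $\widetilde Y_i$ is the best linear estimate of $Y_i$ from $V_1,\dots,V_{i-1}$. Its distortion is denoted by $p_i$.

\subsection{Quantization}
The residue $Y_i-\widetilde Y_i$ passes through a randomized vector quantizer that acts as additive Gaussian noise. Adding the prediction back gives
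\begin{equation}\label{eq:test}
V_i=Y_i+b_i^{-1/2}W_i,
\end{equation}
where the $W_i$ are independent standard Gaussian vectors. The server outputs the best linear estimates from the descriptions received so far.

\subsection{Entropy Coding}
The prediction cancels in \eqref{eq:test} and matters only for the length of the upload. It may depend on other uploads of the same round, so we use successive Wyner--Ziv coding \cite{chen}, in which only the server evaluates it.

\begin{Lemma}\label{lem:code}
For every $\epsilon>0$ and all large $d$, there is a predictive code in which upload $i$ has a fixed length of at most $d\bigl(\frac12\log(1+b_ip_i)+\epsilon\bigr)$. Its distortions are at most $\epsilon$ above those of the linear estimates from \eqref{eq:test}. The data need not be Gaussian.
\end{Lemma}
\begin{proof}See Appendix~\ref{app:code}.\end{proof}

\section{Analysis of the Scheme}\label{sec:analysis}
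\subsection{Assumptions}
\begin{Assumption}[Learning]\label{as:learn}
$Y_{m,k}=X_k+Z_{m,k}$, where $(X_k)$ is stationary and Gaussian with spectral density $S$ and variance $\sigma^2>0$. The noises $Z_{m,k}$ are Gaussian with variance $n_m>0$, and are independent of each other and of the signal.
\end{Assumption}
\begin{Assumption}[Reconstruction]\label{as:rec}
The array $(Y_i)_{i\leq MK}$ is Gaussian with covariance $C\succ0$.
\end{Assumption}
Assumption~\ref{as:learn} places no Markov or finite-order condition on the signal. Assumption~\ref{as:rec} allows nonstationary updates and any form of heterogeneity across workers.

Suppose that a process with spectrum $S$ is observed in independent white noise of variance $1/j$. Let $\sP(j)$ be the error of the best linear prediction of the process from the infinite past. Let $\sD(j)$ be the error when the present observation is also used. The Kolmogorov--Szeg\H{o} formula for the noisy process gives
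\begin{equation}\label{eq:D}
\sD(j)=\Bigl(\frac1{\sP(j)}+j\Bigr)^{-1}
=\frac1j\left[1-\exp\left(-\int_{-\pi}^{\pi}\log\bigl(1+jS(\omega)\bigr)\frac{\mathrm d\omega}{2\pi}\right)\right].
\end{equation}
Both functions are continuous, with $\sP(0)=\sD(0)=\sigma^2$, and $\sD$ decreases strictly to zero. We write $j(D)$ for its inverse. Under Assumption~\ref{as:learn}, the best worker alone attains $D_{\rm solo}=\sD(\max_m 1/n_m)$. Uncompressed uploads attain $D_{\rm all}=\sD(\sum_m1/n_m)$.

\subsection{Rate Region for Learning}
\begin{Theorem}\label{th:region}
Let Assumption~\ref{as:learn} hold, and let $D_{\rm all}<D\leq D_{\rm solo}$. The rates $(R_1,\dots,R_M)$ are achievable by predictive codes at distortion $D$ if and only if there are $j_m\in[0,1/n_m)$ with $\sum_mj_m=j(D)$ such that, for every $A\subseteq\{1,\dots,M\}$,
\begin{equation}\label{eq:region}
R_A\;\geq\;-\frac12\sum_{m\in A}\log(1-n_mj_m)-\frac12\log(1-Dj_A).
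\end{equation}
\end{Theorem}
\begin{proof}See Appendix~\ref{app:region}.\end{proof}

\begin{Remark}
The theorem covers every accuracy at which federation improves on training alone, short of the uncompressed limit. The spectrum enters through the single number $j(D)$. In fact, \eqref{eq:region} is the CEO region of a memoryless source of variance $\sP(j(D))$. The most that prediction can do is to replace $\sigma^2$ by this linear prediction error. In particular, additional modes bring no gain.
\end{Remark}
\begin{Remark}
The constraints are convex in $(R,j)$, so the minimum uplink time is the value of a convex program. If all $n_m=n$, the minimum sum rate is
\begin{equation}\label{eq:sum}
-\frac M2\log\Bigl(1-\frac{n\,j(D)}M\Bigr)-\frac12\log\bigl(1-Dj(D)\bigr).
\end{equation}
\end{Remark}
\begin{Remark}
The product $n_mj_m$ is the fraction of the statistical information of worker $m$ that reaches the server. Its reciprocal plays the role of the noise factor $1+qp$ in \cite[Theorem~1]{yue}, which tends to one for an ideal predictor. Here \eqref{eq:region} forces $n_mj_m\leq1-e^{-2R_m}$ for every predictor. At $0.03$ bit per coordinate, this fraction is about $4\%$.
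\end{Remark}

\subsection{Rate--Distortion Function for Reconstruction}
\begin{Theorem}\label{th:general}
Let Assumption~\ref{as:rec} hold, and let the targets $D_i>0$ satisfy $C\succeq4\diag(D_i)$. There is a matrix $B=\diag(b_i)\succ0$ for which the linear estimates from \eqref{eq:test} have distortions exactly $D_i$ at their deadlines. The minimum total rate of predictive codes is
\begin{equation}
\tfrac12\log\det(I+CB).
\end{equation}
\end{Theorem}
\begin{proof}See Appendices~\ref{app:cert} and~\ref{app:general}.\end{proof}

The constant $4$ does not depend on the number of workers, the number of rounds, or the strength of the correlations. For a single stationary source it can be replaced by $1$.

\begin{Theorem}\label{th:stationary}
Let $M=1$, and let $(Y_k)$ be stationary and Gaussian with spectral density $S$. For $0<D\leq\operatorname{ess\,inf}S$, the minimum rate per round of predictive codes is
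\begin{equation}\label{eq:stat}
\frac12\int_{-\pi}^{\pi}\log\bigl(1+j(D)S(\omega)\bigr)\frac{\mathrm d\omega}{2\pi}
=-\frac12\log\bigl(1-Dj(D)\bigr).
\end{equation}
\end{Theorem}
\begin{proof}See Appendices~\ref{app:cert} and~\ref{app:stationary}.\end{proof}

\begin{Remark}
Lemma~\ref{lem:code} uses only second moments. The rates of all three theorems are therefore achievable for every law with the given covariance, and the Gaussian law is the worst case. The converses hold in every dimension $d$.
\end{Remark}

\section{Two Separations}\label{sec:examples}
\noindent\textbf{Private Memory.}
The first example shows how much is lost by keeping only a synchronized buffer.

\begin{Proposition}\label{pr:memory}
In Assumption~\ref{as:learn}, take $M=8$, $n_m=T$, and a signal with autocovariance $e^{-|k|/T}$. Let $D=1/2$. As $T\to\infty$, the minimum sum rate of predictive codes tends to $4$ bits per round. If each worker may keep one private vector, a sum rate of $O(T^{-1/2})$ is achievable.
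\end{Proposition}

\noindent\textbf{Nonlinear Prediction.}
The second example shows that Theorem~\ref{th:general} needs some condition on the distortion. It uses the modulo coding idea of \cite{km,kp}.

\begin{Proposition}\label{pr:nonlinear}
For each integer $n\geq2$, there is a Gaussian reconstruction problem with $M=1$ that a predictive code solves with a total rate of $10$ bits. Every scheme of Section~\ref{sec:scheme}, and every time-sharing of such schemes, needs a total rate of at least $(\frac1{10}-o(1))\log n$.
\end{Proposition}
\begin{proof}See Appendix~\ref{app:examples} for both propositions.\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined the exact limits of predictive coding for Gaussian updates with arbitrary temporal correlation. Within the stated ranges, one linear predictor is optimal, and further savings require the workers to remember data that they have not sent. Our codes rely on a large dimension and are not computationally efficient. Learning with $D>D_{\rm solo}$ and reconstruction at large distortion remain open. By Proposition~\ref{pr:nonlinear}, the latter will require nonlinear codes.

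\appendices
\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
We use the following consequence of the Poisson matching lemma \cite[Lemma~2 and the proof of Theorem~3]{la}. Suppose that an encoder holds $Y$ and a decoder holds $Y'$. Let $f(v|y)$ and $g(v|y')$ be any conditional densities. With public randomness, the encoder can generate a label in $\{1,\dots,L\}$ and a variable $V$ that has density $f(\cdot|Y)$ given $(Y,Y')$. The decoder recovers $V$ from the label and $Y'$, except with probability at most
\[
\E\min\Bigl\{1,\frac{f(V|Y)}{L\,g(V|Y')}\Bigr\}.
\]

Apply this to each $i$ with independent public randomness. Take $Y'=(V_1,\dots,V_{i-1})$, $f=\mathcal N(Y_i,I/b_i)$, and $g=\mathcal N(\widetilde Y_i,(p_i+1/b_i)I)$. By the law of large numbers, $d^{-1}\log(f/g)\to\frac12\log(1+b_ip_i)$ in probability. With the stated lengths, a union bound shows that all descriptions are decoded correctly with probability tending to one.

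The server projects each linear estimate onto the ball of radius $a\sqrt d$, where $a^2$ exceeds the variance of every ideal estimate. With probability tending to one, its output equals the ideal estimate. Otherwise, the normalized squared error for a target $\Theta$ is at most $2\|\Theta\|^2/d+2a^2$. This bound is uniformly integrable in $d$, so the failure event contributes $o(1)$. \qed

\section{Proof of Theorem~\ref{th:region}}\label{app:region}
Put $r_m(x)=-\frac12\log(1-n_mx)$ and $q(s)=1/\sP(s)$. For $\mathbf j=(j_1,\dots,j_M)$, write $|\mathbf j|=\sum_mj_m$ and
\begin{equation}
\Phi_A(\mathbf j)=\sum_{m\in A}r_m(j_m)-\frac12\log\Bigl[D\bigl(q(|\mathbf j|)+j_{A^c}\bigr)\Bigr].
\end{equation}
Steps 1--4 show that achievable rates satisfy $R_A\geq\Phi_A(\mathbf j)$ for some $\mathbf j$ and all $A$. This bound still allows $|\mathbf j|>j(D)$, which corresponds to sending extra information to improve later predictions. Step 5 shows that doing so does not pay.

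\emph{Step 1: The information in one upload.}
Fix a code with finite rates, a round $k$, and a set $A$. Let $\Pi'=(\Pi_{k-1},(U_{m,k})_{m\notin A})$ and $X=(X_1,\dots,X_k)$. By \eqref{eq:enc}, given $\Pi_0$ and the data, the probability of a particular value of the uploads in $\Pi'$ is a product
\begin{equation}\label{eq:product}
\prod_{(m,t)}\varphi_{m,t}(Y_{m,t}),\qquad 0\leq\varphi_{m,t}\leq1,
\end{equation}
with one factor for each upload. Hence the noises $Z_{m,t}$ are conditionally independent given $(X,\Pi')$. If $U_{m,t}$ is part of $\Pi'$, the conditional mean of $Z_{m,t}$ is
\[
\widehat Z_{m,t}=\E[Z_{m,t}\mid X_t,\Pi_{t-1},U_{m,t}],
\]
which does not depend on $k$ or $A$. Conditional independence gives $\E\langle\widehat Z_{m,t},\widehat Z_{m',t'}\rangle=\E\langle Z_{m,t},Z_{m',t'}\rangle=0$ for distinct pairs. Also $\E\langle\widehat Z_{m,t},X_s\rangle=\E\langle Z_{m,t},X_s\rangle=0$.

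Define $j_{m,t}=\E\|\widehat Z_{m,t}\|^2/(dn_m^2)$. The estimate $\widehat Z_{m,t}$ has distortion $n_m(1-n_mj_{m,t})$. Since the Gaussian law maximizes entropy,
\begin{equation}\label{eq:private}
I(Z_{m,t};U_{m,t}\mid X,\Pi_{t-1})\geq d\,r_m(j_{m,t}).
\end{equation}

\emph{Step 2: A lower bound on the posterior entropy.}
Let $\Sigma_k$ be the covariance of $X$. For $s_1,\dots,s_{k-1}\geq0$, define
\begin{equation}\label{eq:qk}
q_k(s_1,\dots,s_{k-1})=\min_{v\in\mathbb R^k:\,v_k=1}\Bigl\{v^\top\Sigma_k^{-1}v+\sum_{t<k}s_tv_t^2\Bigr\}.
\end{equation}
This function is concave and nondecreasing. Its reciprocal is the last diagonal entry of $(\Sigma_k^{-1}+\diag(s_1,\dots,s_{k-1},0))^{-1}$. That entry is the error in predicting $X_k$ when each earlier $X_t$ is observed in noise of variance $1/s_t$. In particular, $q_k(s,\dots,s)\uparrow q(s)$, so $q$ is concave.

From now on, set $s_t=\sum_mj_{m,t}$ and $Q_{A,k}=q_k(s_1,\dots,s_{k-1})+\sum_{m\notin A}j_{m,k}$. We claim that
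\begin{equation}\label{eq:entropy}
h(X_k\mid\Pi')\geq\frac d2\log\frac{2\pi e}{Q_{A,k}}.
\end{equation}
By \eqref{eq:product}, the posterior density of $X$ is proportional to its Gaussian prior times $\prod\E\,\varphi_{m,t}(x_t+Z_{m,t})$. Each factor is smooth and bounded, with bounded gradient. The gradient of the log posterior with respect to $x_t$, evaluated at $X$, is
\[
\rho_t=-\sum_{s\leq k}(\Sigma_k^{-1})_{ts}X_s+\sum_{m:\,U_{m,t}\text{ is in }\Pi'}\widehat Z_{m,t}/n_m .
\]
Integrating over $x_1,\dots,x_{k-1}$ shows that $\E[\rho_t\mid X_k,\Pi']=0$ for $t<k$. For $t=k$, this conditional mean is the score of the posterior of $X_k$. Let $J$ be the mean squared norm of that score. For any $v$ with $v_k=1$, Jensen's inequality and the orthogonality relations of Step 1 give
\[
J\leq\E\Bigl\|\sum_{t\leq k}v_t\rho_t\Bigr\|^2
=d\Bigl(v^\top\Sigma_k^{-1}v+\sum_{t<k}s_tv_t^2+\sum_{m\notin A}j_{m,k}\Bigr).
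\]
Thus $J\leq dQ_{A,k}$. Stam's inequality \cite{dct} states that a density $f$ on $\mathbb R^d$ with finite variance and Fisher information $J(f)=\int\|\nabla f\|^2/f$ has entropy at least $\frac d2\log(2\pi ed/J(f))$. Apply it to each value of $\Pi'$ and use the convexity of $-\log$. This proves \eqref{eq:entropy}.

\emph{Step 3: One round.}
Let $R_{m,k}$ and $D_k$ be the rates and the distortion of round $k$, and let $U=(U_{m,k})_{m\in A}$. Given $(X,\Pi_{k-1})$, the pairs $(Z_{m,k},U_{m,k})$ are independent across workers. Therefore,
\begin{align*}
d\sum_{m\in A}R_{m,k}\geq H(U\mid\Pi')
&\geq I(X;U\mid\Pi')+I\bigl((Z_{m,k})_{m\in A};U\mid X,\Pi'\bigr)\\
&\geq h(X_k\mid\Pi')-h(X_k\mid\Pi_k)+\sum_{m\in A}I(Z_{m,k};U_{m,k}\mid X,\Pi_{k-1}).
\end{align*}
Using \eqref{eq:private}, \eqref{eq:entropy}, and $h(X_k\mid\Pi_k)\leq\frac d2\log(2\pi eD_k)$, we obtain
\begin{equation}\label{eq:round}
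\sum_{m\in A}R_{m,k}\geq\sum_{m\in A}r_m(j_{m,k})-\frac12\log D_k-\frac12\log Q_{A,k}.
\end{equation}
This includes the case $A=\emptyset$.

\emph{Step 4: Averaging over rounds.}
Let $j_m=K^{-1}\sum_kj_{m,k}$. By stationarity,
\[
q_k(s_1,\dots,s_{k-1})=q_K(0,\dots,0,s_1,\dots,s_{k-1}).
\]
Average the argument on the right over $k=1,\dots,K$. Every entry of the resulting vector is at most $|\mathbf j|$. Concavity and monotonicity of $q_K$ then give
\[
\frac1K\sum_kQ_{A,k}\leq q(|\mathbf j|)+j_{A^c}.
\]
Both $r_m$ and $-\log$ are convex. If the average distortion is at most $D$, averaging \eqref{eq:round} yields
\begin{equation}\label{eq:outer}
R_A\geq\Phi_A(\mathbf j)\quad\text{for all }A.
\end{equation}
For an achievable point, let $\epsilon\to0$ along a sequence on which $\mathbf j$ converges. Then \eqref{eq:outer} holds in the limit, and $j_m<1/n_m$ because the rates are finite. The case $A=\emptyset$ reads $D\geq\sD(|\mathbf j|)$, so $|\mathbf j|\geq j(D)$.

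\emph{Step 5: Removing the excess information.}
Since $D\leq D_{\rm solo}$, we have $j(D)\geq1/n_m$ for every $m$. Suppose that we lower one coordinate $j_m$ by $x$, so that the total falls from $s+x$ to $s\geq j(D)$. The function $q$ is concave and positive, so $(q(s)+c)/s$ is nonincreasing in $s$ for every $c\geq0$. Hence
\[
\log\frac{q(s+x)+c}{q(s)+c}\leq\log\frac{s+x}s\leq\frac xs\leq n_mx\leq2\bigl(r_m(j_m)-r_m(j_m-x)\bigr).
\]
Taking $c=j_{A^c}$ shows that $\Phi_A$ does not increase if $m\in A$.

Fix nonnegative weights $\mu_m$, and label the workers so that $\mu_1\geq\dots\geq\mu_M$. Let $A_i=\{1,\dots,i\}$. Lower $j_1$, then $j_2$ once $j_1$ has reached zero, and so on, until the total is $j(D)$. Call the result $\mathbf j'$. By \eqref{eq:D},
\[
\Phi_A(\mathbf j')=\sum_{m\in A}r_m(j'_m)+\psi(j'_A),\qquad\psi(x)=-\tfrac12\log(1-Dx),
\]
which is the right side of \eqref{eq:region}. We claim that $R_{A_i}\geq\Phi_{A_i}(\mathbf j')$ for every $i$. If $A_i$ contains all the lowered coordinates, this follows from \eqref{eq:outer} and the preceding paragraph. Otherwise, $\mathbf j'$ vanishes on $A_i$, and $\Phi_{A_i}(\mathbf j')=0$.

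Define the corner point
\begin{equation}\label{eq:corner}
R'_i=r_i(j'_i)+\psi(j'_{A_i})-\psi(j'_{A_{i-1}}).
\end{equation}
With $\mu_{M+1}=0$, summation by parts gives
\begin{equation}\label{eq:support}
\sum_i\mu_iR_i=\sum_i(\mu_i-\mu_{i+1})R_{A_i}\geq\sum_i\mu_iR'_i.
\end{equation}

\emph{Step 6: Achievability.}
Take any admissible $\mathbf j'$ with total $j(D)$ and any labeling of the workers. Use Lemma~\ref{lem:code} with $b_{m,k}=j'_m/(1-n_mj'_m)$, decoding each round in the order $M,\dots,1$. Then $V_{m,k}$ equals $X_k$ plus independent noise of variance $1/j'_m$. The error $P_k$ in predicting $X_k$ from earlier rounds tends to $\sP(j(D))$, so the distortion tends to $D$. The rate of worker $i$ in round $k$ is
\[
r_i(j'_i)+\frac12\log\frac{1/P_k+\sum_{m\geq i}j'_m}{1/P_k+\sum_{m>i}j'_m},
\]
which tends to $R'_i$. Thus all corner points are achievable.

Let $\mathcal H$ be the smallest closed, convex, upward closed set that contains the corner points. The achievable set is closed and upward closed. It is convex because different codes can be used on different coordinates. It therefore contains $\mathcal H$, and by \eqref{eq:support} and the separating hyperplane theorem it equals $\mathcal H$.

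The set described by \eqref{eq:region} is also closed, convex, and upward closed. It contains each corner point. Indeed, convexity of $\psi$ gives $R'_i\geq r_i(j'_i)+\psi(j'_{A\cap A_i})-\psi(j'_{A\cap A_{i-1}})$, and these bounds sum over $i\in A$ to \eqref{eq:region}. Each of its points satisfies \eqref{eq:support} with its own $\mathbf j$. Hence this set equals $\mathcal H$ as well. \qed

\section{A Converse Inequality for Reconstruction}\label{app:cert}
Fix diagonal matrices $B\succ0$ and $N$ with $0\prec N\preceq C$. Define
\[
R^*=\tfrac12\log\det(I+CB),\qquad E^*=(C^{-1}+B)^{-1},\qquad F^*=(N^{-1}+B)^{-1}.
\]
By the chain rule, $R^*=\sum_i\frac12\log(1+b_ip_i)$ is the total rate of the linear scheme. The matrix $E^*$ is its error covariance after the last round. The matrix $F^*$ is diagonal, and $F^*\preceq E^*$.

A subscript $(k)$ denotes restriction to the indices of the first $k$ rounds. For an index $i$ of round $k$, let $u_i$ be column $i$ of $(C_{(k)}^{-1}+B_{(k)})^{-1}$, padded with zeros. Its $i$th entry $D_i^*$ is the distortion of the linear scheme at the deadline.

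\begin{Lemma}\label{lem:cert}
Suppose that $\lambda_i\geq0$ and that $G=\sum_i\lambda_iu_iu_i^\top$ satisfies $G\succeq E^*-F^*$. Then every predictive code with total rate $R$ and distortions $D_i$ satisfies
\[
2(R-R^*)+\sum_i\lambda_i(D_i-D_i^*)\geq-\sum_i\frac{N_{ii}}{(F^*_{ii})^2}\,\bigl|G_{ii}-E^*_{ii}\bigr|.
\]
\end{Lemma}

\begin{proof}
We may assume that the server uses conditional means. Write $\Pi=\Pi_K$ and $\widehat Y=\E[Y\mid\Pi]$. Let $E$ be the covariance of $Y-\widehat Y$, averaged over the $d$ coordinates.

Put $\Omega=N^{-1}-C^{-1}\succeq0$, so that $F^{*-1}=E^{*-1}+\Omega$. In each coordinate, introduce the auxiliary observation $O=\Omega^{1/2}Y+W$, where $W$ is an independent standard Gaussian vector. Given $O$, the covariance of $Y$ is the diagonal matrix $N$, so the $Y_i$ are conditionally independent. By the product form \eqref{eq:product}, they remain so given $(O,\Pi)$. The averaged error covariance $F$ of $Y$ given $(O,\Pi)$ is thus diagonal, with $0\preceq F\preceq N$. Set
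\[
\Delta=E^{*-1}(E-E^*)E^{*-1},\qquad\delta=F^{*-1}(F-F^*)F^{*-1}.
\]
We derive three inequalities.

\emph{Rate.} We have $dR\geq h(Y)-h(Y\mid\Pi)$ and $h(Y\mid\Pi)=I(Y;O\mid\Pi)+h(Y\mid O,\Pi)$. Bounding the last two terms by their Gaussian values gives
\[
2R\geq\log\det C-\log\det(I+\Omega^{1/2}E\Omega^{1/2})-\log\det F.
\]
The right side is convex in $(E,F)$ and equals $2R^*$ at $(E^*,F^*)$. Since $(I+\Omega E^*)^{-1}\Omega=E^{*-1}(E^*-F^*)E^{*-1}$, its tangent plane at that point yields
\begin{equation}\label{eq:tangent}
2(R-R^*)\geq-\tr\bigl((E^*-F^*)\Delta\bigr)-\tr(F^*\delta).
\end{equation}

\emph{Estimation.} The estimate $\widehat Y+F^*\Omega^{1/2}(O-\Omega^{1/2}\widehat Y)$ is a function of $(O,\Pi)$. Its error is $F^*E^{*-1}(Y-\widehat Y)-F^*\Omega^{1/2}W$, whose averaged covariance is $F^*+F^*\Delta F^*$. This matrix dominates $F$, so
\begin{equation}\label{eq:order}
\delta\preceq\Delta.
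\end{equation}

\emph{Deadlines.} Let $i$ belong to round $k$, and put $v=(C^{-1}+B)u_i$. Since $u_i$ is supported on the first $k$ rounds,
\[
(Cv)_{(k)}=(I+C_{(k)}B_{(k)})(u_i)_{(k)}=C_{(k)}e_i .
\]
Hence $\xi=v^\top Y-Y_i$ is uncorrelated with the data of those rounds, and so is independent of $(Y_i,\Pi_k)$. The minimum distortion in estimating $v^\top Y$ from $\Pi_k$ is therefore $D_i+\Var\xi$. Later uploads can only reduce it, which gives
\[
D_i+\Var\xi\geq v^\top Ev.
\]
For the descriptions \eqref{eq:test}, the same relation holds with equality. Indeed, $\E[v^\top Y\mid V]=v^\top E^*BV=u_i^\top BV$ involves only the first $k$ rounds. Subtracting the two relations, we find
\begin{equation}\label{eq:deadline}
D_i-D_i^*\geq v^\top(E-E^*)v=u_i^\top\Delta u_i.
\end{equation}

Add \eqref{eq:deadline}, with weights $\lambda_i$, to \eqref{eq:tangent}. Then use \eqref{eq:order} and $G-E^*+F^*\succeq0$:
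\[
2(R-R^*)+\sum_i\lambda_i(D_i-D_i^*)
\geq\tr\bigl((G-E^*+F^*)\Delta\bigr)-\tr(F^*\delta)
\geq\tr\bigl((G-E^*)\delta\bigr).
\]
Finally, $\delta$ is diagonal with $|\delta_{ii}|\leq N_{ii}/(F^*_{ii})^2$.
\end{proof}

\section{Proof of Theorem~\ref{th:general}}\label{app:general}
\emph{Choice of $B$.}
Let $a_i(B)$ be the error in estimating $Y_i$ from all descriptions available at its deadline except $V_i$. Then $1/D_i^*=b_i+1/a_i(B)$. Moreover, $a_i(B)\geq1/(C^{-1})_{ii}\geq4D_i$. The continuous map $b_i\mapsto1/D_i-1/a_i(B)$ therefore sends the box $\prod_i[3/(4D_i),1/D_i]$ into itself. Brouwer's theorem gives a fixed point, at which $D_i^*=D_i$ for all $i$. Lemma~\ref{lem:code} shows that $R^*$ is achievable.

\emph{Normalization.}
Rescale $Y_i$ by $\sqrt{b_i}$, so that $B=I$ and $C\succeq3I$. Take $N=3I$. Then
\[
F^*=\tfrac34I\preceq E^*=I-(I+C)^{-1}\preceq I.
\]
Write the matrix with columns $u_i$ as $I-H$. For $i$ in round $k$, column $i$ of $H$ is $(I+C_{(k)})^{-1}e_i$, padded with zeros.

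Let $\Gamma$ be the inverse of the lower triangular Cholesky factor of $I+C$. Then $\|\Gamma\|\leq1/2$ and $(I+C_{(k)})^{-1}=\Gamma_{(k)}^\top\Gamma_{(k)}$. Let $\Gamma_0$ be the block diagonal part of $\Gamma$, with one block for each round. Triangularity gives $H=\Gamma^\top\Gamma_0$, so $\|H\|\leq1/4$. Since later descriptions only reduce the error, we also have
\[
\tfrac34\leq E^*_{ii}\leq1-H_{ii}\leq1 .
\]

\emph{Choice of the multipliers.}
The equations $G_{ii}=E^*_{ii}$ say that $\lambda$ is a fixed point of
\[
\lambda_i\mapsto\frac{E^*_{ii}-\sum_{l\neq i}H_{il}^2\lambda_l}{(1-H_{ii})^2}.
\]
Let $\lambda\in[2/3,4/3]^{MK}$. The right side is at most $1/(1-H_{ii})\leq4/3$. Because $\sum_lH_{il}^2\leq1/16$, it is at least $\frac34-\frac1{16}\cdot\frac43=\frac23$. Hence a fixed point exists in this box. For that choice,
\[
G\succeq\tfrac23(I-H)(I-H)^\top\succeq\tfrac38I\succeq\tfrac14I\succeq E^*-F^*.
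\]
By Lemma~\ref{lem:cert}, a code whose distortions are at most $D_i^*+\epsilon$ has $2R\geq2R^*-\epsilon\sum_i\lambda_i$. Let $\epsilon\to0$. \qed

\section{Proof of Theorem~\ref{th:stationary}}\label{app:stationary}
If $D$ equals the variance $\sigma^2$ of the source, the rate is zero. Otherwise, put $j=j(D)>0$ and $P=\sP(j)$, so that $P-D=jPD$. Take $B=jI$ and $N=DI$. The hypothesis on $D$ gives $N\preceq C$ for every $K$. We have $F^*=fI$ with $f=D/(1+jD)$.

For the linear scheme, $p_k\downarrow P$ and $D_k^*\downarrow D$. Thus $R^*/K\to\frac12\log(1+jP)$, which equals \eqref{eq:stat} by \eqref{eq:D}. Lemma~\ref{lem:code} proves achievability. For the converse, we construct multipliers for Lemma~\ref{lem:cert}.

\emph{A decomposition of $E^*$.}
Let $\beta_k$ have entries $\beta_k(t)=\operatorname{Cov}(Y_t,Y_k\mid V_1,\dots,V_{k-1})/p_k$ for $t<k$, and zero otherwise. Given $V_1,\dots,V_{k-1}$, the centered vector $(Y_1,\dots,Y_k)$ is $e_k+\beta_k$ times the centered $Y_k$, plus an independent remainder. Observing $V_k$ lowers the variance of $Y_k$ from $p_k$ to $D_k^*$ and leaves the remainder unchanged. Hence $u_k=D_k^*(e_k+\beta_k)$. Summing the changes of the error covariance over the rounds gives
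\begin{equation}\label{eq:decomp}
E^*=\sum_{k=1}^K\Bigl[D_k^*(e_k+\beta_k)(e_k+\beta_k)^\top-p_k\beta_k\beta_k^\top\Bigr].
\end{equation}

Write the predictor as $\widetilde Y_k=\sum_{l=1}^{k-1}\alpha_k(l)V_{k-l}$. Its error is uncorrelated with $V_{k-l}$, which gives $\beta_k(k-l)=\alpha_k(l)/(jp_k)$. By stationarity and martingale convergence, the predictors from longer and longer pasts converge in mean square. The covariance of the descriptions dominates $I/j$, so $\alpha_k$ converges in $\ell^2$. The sequences $(\beta_k(k-l))_{l\geq1}$, padded with zeros, therefore converge in $\ell^2$ too. Let $s=\lim\|\beta_k\|^2$.

Take the trace in \eqref{eq:decomp}, use $E^*\succeq fI$, divide by $K$, and let $K\to\infty$. This gives $D-(P-D)s\geq f$. Since $D-f=jDf$ and $P-D=jPD$, we obtain
\begin{equation}\label{eq:key}
Ps\leq f.
\end{equation}

\emph{Choice of the multipliers.}
Set $\eta=Ps/(1+s)$ and $\lambda_k=(D_k^*-\eta)/(D_k^*)^2$. These are positive, because $\eta\leq f<D\leq D_k^*$, and they converge to some $\lambda>0$. By \eqref{eq:decomp},
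\[
G-E^*+F^*=\sum_k\Bigl[f\,e_ke_k^\top+p_k\beta_k\beta_k^\top-\eta(e_k+\beta_k)(e_k+\beta_k)^\top\Bigr].
\]
The Cauchy--Schwarz inequality and \eqref{eq:key} give $\eta(x+y)^2\leq Psx^2+Py^2\leq fx^2+p_ky^2$ for all real $x$ and $y$. Every summand is thus positive semidefinite, and Lemma~\ref{lem:cert} applies.

\emph{The error term.}
Put $w_k(l)=(p_k-\eta)\beta_k(k-l)^2$. These sequences converge in $\ell^1$ to a sequence $w\geq0$ whose sum is $(P-\eta)s=\eta$. Since $G_{tt}-E^*_{tt}=\sum_{l=1}^{K-t}w_{t+l}(l)-\eta$,
\[
\sum_{t=1}^K|G_{tt}-E^*_{tt}|\leq\sum_{k=1}^K\|w_k-w\|_1+\sum_{t=1}^K\sum_{l>K-t}w(l)=o(K).
\]
With conditional mean decoding, $0\leq D_k\leq\sigma^2$. Replacing each $\lambda_k$ by $\lambda$ in Lemma~\ref{lem:cert} therefore costs another $o(K)$. A code with average distortion at most $D+\epsilon$ thus satisfies $2R/K\geq2R^*/K-\lambda\epsilon-o(1)$, uniformly in $d$. Let $K\to\infty$ and then $\epsilon\to0$. \qed

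\section{Proofs of Propositions~\ref{pr:memory} and~\ref{pr:nonlinear}}\label{app:examples}
\begin{proof}[Proof of Proposition~\ref{pr:memory}]
For a Markov signal with unit variance and correlation $a$ between successive samples, $\sP=a^2\sD+1-a^2$. For fixed $D$ and $a=e^{-x}$ with $x\to0$, this gives
\begin{equation}\label{eq:markov}
j(D)=\frac1D-\frac1{a^2D+1-a^2}\sim\frac{2(1-D)}{D^2}\,x .
\end{equation}
Here $x=1/T$ and $D=1/2$, so $Tj(D)\to4\in(1,8)$. Theorem~\ref{th:region} applies for large $T$, and \eqref{eq:sum} tends to $4\log2$.

Now let each worker accumulate the mean of its data over blocks of $L=\lceil\sqrt T\rceil$ rounds. At the end of a block it describes this mean by Lemma~\ref{lem:code}, with $b=2L/T$. The mean has variance at most $1+T/L$. Each description thus has rate at most $\frac12\log(3+2L/T)$, and the sum rate per round is $O(T^{-1/2})$.

The average of the eight descriptions is the block mean of the signal plus independent noise of precision $16L/(3T)$. Suppose first that the block mean of the signal were replaced by its last value in the block. By \eqref{eq:markov} with $x=L/T$, the error of the steady-state Kalman filter would tend to the root $D'<1/2$ of $2(1-D')/D'^2=16/3$.

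The server uses that filter. Its weights are nonnegative and sum to at most one, so the replacement changes the root mean squared error by $O(\sqrt{L/T})$. Holding the estimate during the next block adds a term of the same order. For large $T$, the long-run distortion is below $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:nonlinear}]
Let $K=n^2+2$, and let $\zeta,\theta,Z_3,\dots,Z_K$ be independent standard Gaussian variables. Set
\[
Y_1=\sqrt n\,\zeta,\qquad Y_2=\sqrt n\,\zeta+\theta,\qquad Y_k=\theta+\sqrt n\,Z_k\quad(k\geq3).
\]
The targets are $D_1=n$, $D_2=n+1$, and $D_k=n+\frac12$ for $k\geq3$. The estimate zero meets the first two.

In rounds 1 and 2, send $\lfloor2Y_1\rfloor$ and $\lfloor2Y_2\rfloor$ modulo $32$, using five bits each. Let $\hat\theta$ be half of the representative of their difference in $\{-16,\dots,15\}$. If $|\theta|\leq7$, then $|\hat\theta-\theta|\leq1/2$. Otherwise, the error is at most $|\theta|+8$. Hence $\E(\hat\theta-\theta)^2<1/2$, and the output $\hat\theta$ meets all remaining targets.

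Now take any diagonal $B\succeq0$, with rate $R=\frac12\log\det(I+CB)$. Let $g$ be the reduction in the variance of $Y_k$ from observing all the descriptions, averaged over $k\geq3$. The targets require $g\geq1/2$. Since $R$ is the mutual information between the data and the descriptions,
\[
2R\geq\log(1+nb_2),\qquad 2R\geq\sum_{k\geq3}\log(1+nb_k).
\]

Suppose that $R\geq\frac14\log n$. Even if $\theta$ is revealed, the error for $Y_k$ is $n/(1+nb_k)\geq n-n\log(1+nb_k)$. Thus $g\leq1+2R/n\leq5R/\log n$.

Suppose instead that $R<\frac14\log n$. Then $b_2$ and $\sum_{k\geq3}b_k$ are both at most $n^{-1/2}$. Fix $k\geq3$, and reveal $\zeta$ and all $Z_l$ with $l\neq k$. The descriptions other than $V_k$ reduce the variance of $\theta$ by at most $2n^{-1/2}$. The description $V_k$ then reduces the variance of $Y_k$ by at most $b_k(n+1)^2$. Averaging over $k$ gives $g\leq6n^{-1/2}$.

In both cases, $g\leq6n^{-1/2}+5R/\log n$. This inequality is linear in $(g,R)$, so it survives time-sharing. Together with $g\geq1/2$, it gives the claim.
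\end{proof}

\end{document}
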